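# ON THE CONVERGENCE CURVES OF THE *gen*-OMP ALGORITHM UNDER RIP CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lozano, Nowicki and Świrszcz bounded the values produced by the *gen*-OMP algorithm by the orbits of a piecewise affine map. We ask the converse question: which sequences of values can the algorithm produce? For well-conditioned problems they are exactly the sequences whose decrements form a one-sided Muckenhoupt $A_1$ weight. Every such sequence is realized by a least squares problem. If the weight has constant $K$ and length $N$, the condition number required is at least $K$, and in the worst case it is of order $K\min\{K,\ln N\}$. For long runs we find the optimal constants in both directions.

## 1. Introduction

This paper describes the sequences of values that *gen*-OMP (*generalized Orthogonal Matching Pursuit*) can produce. The algorithm minimizes a convex function by adding one coordinate at a time, and for least squares with unit columns it is the usual OMP. Lozano, Nowicki and Świrszcz [7], following Zhang [15], reduced its analysis to a one-dimensional map that sees only the values of the function. It is natural to ask how much this reduction loses. Does a sequence of values that obeys their affine inequalities always come from a run of the algorithm? We show that it does, if the condition number is allowed to grow quadratically, and that this growth is unavoidable.

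Earlier work under the restricted isometry property (RIP) or restricted strong convexity bounds the number of steps needed to compete with a sparse point [3, 7, 11, 14, 15] and gives particular hard examples [9, 12]. For other algorithms and the role of the condition number see [1, 6]. We know of no description of all the possible sequences. The closest questions were answered by Greenbaum, Pták and Strakoš [4], who realized every nonincreasing convergence curve of GMRES, and by Borodin and Kopecká [2], who realized every strictly decreasing null sequence as the errors of best $m$-term approximation. Neither result bounds the conditioning. In our problem such a bound restricts the sequences to a class of weights known from harmonic analysis [10].

The rest of this section contains the definitions and the statements. In Section 2 we build a least squares problem from a given sequence. In Section 3 we estimate the values along an arbitrary run. Section 4 treats long runs.

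### 1.1. Curves and the constant $K$.

A *curve* of length $N$ is a real sequence $q(0)>q(1)>\dots>q(N)$. Its decrements are $\Delta_k=q(k)-q(k+1)$. Set

$$K(q)=\max_{0\le k<u\le N}\frac{q(k)-q(u)}{(u-k)\Delta_k}\ \ge 1 .$$

For infinite sequences we take the supremum. The condition $K(q)\le K$ says that every average of consecutive decrements starting at $k$ is at most $K\Delta_k$. This is the discrete one-sided Muckenhoupt $A_1$ condition. The convex curves are those with $K(q)=1$.

One can also write $K(q)\le 1/\rho$ as

$$q(k+1)\le q(u)+\Big(1-\frac{\rho}{u-k}\Big)\big(q(k)-q(u)\big)\qquad\text{for all }k<u. \tag{1.1}$$

The right side is the affine branch $f_{\mathbf Q,u,k}$ of [7] evaluated at $q(k)$, with the curve itself as the parameter sequence $\mathbf Q$.

### 1.2. The curves of the *gen*-OMP algorithm.

Let $\mathcal Q:\mathbb R^d\to\mathbb R$ be convex and differentiable. Write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. Let $\rho_s^\pm$ be the best constants such that

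$$\rho_s^-\|x'-x\|^2\le \mathcal Q(x')-\mathcal Q(x)-\nabla\mathcal Q(x)\cdot(x'-x)\le\rho_s^+\|x'-x\|^2 \tag{1.2}$$

whenever $x'-x$ has at most $s$ non-zero coordinates.

The algorithm starts with $F(0)=\emptyset$. At step $k$ it finds the minimizer $x(k)$ of $\mathcal Q$ among the points supported in $F(k)$. It then chooses any index $j_k$ maximizing $|\nabla_j\mathcal Q(x(k))|$ and sets $F(k+1)=F(k)\cup\{j_k\}$.

A *run* of length $N$ consists of $N$ such steps with non-zero gradients. Its curve is $q(k)=\mathcal Q(x(k))$, and its *parameter* is

$$\rho=\rho_N^-/\rho_1^+\le1,$$

which we always assume to be positive. For $\mathcal Q(x)=\|Ax-y\|^2+\mathrm{const}$ with $A$ invertible, we have $1/\rho\le\operatorname{cond}(A^TA)=\|A\|^2\|A^{-1}\|^2$. Put $H_N=1+\frac12+\dots+\frac1N$.

**Theorem 1.1** (The possible curves)**.** *Let $q$ be a curve of length $N$, and let $K\ge K(q)$.*

(a) *Every run with curve $q$ has $1/\rho\ge K(q)$.*

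(b) *There are an $N\times N$ matrix $A$ and a vector $y$ such that $q$ is the curve of a run on $\|Ax-y\|^2+q(N)$, and*

$$\operatorname{cond}(A^TA)\le(2K-1)\min\{2K-1,\ H_N\}.$$

(c) *There is also such a problem with unit columns, with no ties in the choice of the indices, and with $\operatorname{cond}(A^TA)\le40K^{11/4}$.*

Part (a) is the known one-step estimate, inequality (3.1) of [7] (see also [11, 15]), applied to a later iterate. The new statements are its converses (b) and (c). They give a characterization free of constants.

**Corollary 1.2** (Riesz bases)**.** *Let $q(0)>q(1)>\cdots$ tend to $0$. It is the sequence of squared residual norms of OMP, for some normalized Riesz basis of $\ell_2$ and some vector, if and only if $K(q)<\infty$.*

The bound in (b) has the right order for all $K$ and $N$, even if arbitrary convex functions are allowed.

**Theorem 1.3** (The hardest curve)**.** *Let $K\ge1$ and $N\ge2$. Define a curve by $q(0)=1$, $q(N)=0$ and*

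$$q(k+1)=\Big(1-\frac1{K(N-k)}\Big)q(k),\qquad 0\le k\le N-2 .$$

*Then $K(q)=K$, and every run with curve $q$ has $1/\rho\ge\frac1{108}K\min\{K,H_N\}$.*

**Remark 1.4.** Suppose that RIP holds with constant $\delta$, that is, $1-\delta\le\rho_N^-\le\rho_N^+\le1+\delta$. Then only curves with $K(q)\le\frac{1+\delta}{1-\delta}$ occur. By (b), after rescaling $A$, every curve with $K(q)\le1+\delta/2$ occurs. Ties in (b) can be removed at an arbitrarily small cost in conditioning, by multiplying column $i$ by $\theta^i$ with $\theta<1$ close to $1$.

### 1.3. Long runs.

A *shape* is a continuous nonincreasing function $\phi$ on $[0,1]$ with $\phi(0)=1$ and $\phi(1)=0$. The shape of a run is the piecewise affine function with value $\frac{q(k)-q(N)}{q(0)-q(N)}$ at $k/N$. Let $\mathcal C_\rho$ be the set of uniform limits of shapes of runs whose parameters are at least $\rho$ and whose lengths tend to infinity. This set is closed.

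Let $\mathcal W_K$ be the set of shapes such that, for each $u\in(0,1]$, the function

$$t\mapsto\frac{\phi(t)-\phi(u)}{(u-t)^{1/K}}$$

is nonincreasing on $[0,u)$. For $C^1$ shapes this means $\phi(t)-\phi(u)\le K(u-t)|\phi'(t)|$, which is the continuous form of $K(q)\le K$.

**Theorem 1.5** (Optimal constants)**.** *For every $0<\rho<1$,*

$$\mathcal W_{2/\sqrt\rho-1}\ \subset\ \mathcal C_\rho\ \subset\ \mathcal W_{1/\rho}.$$

*The first inclusion fails if $2/\sqrt\rho-1$ is replaced by any larger number. The second fails if $1/\rho$ is replaced by any smaller number.*

**Remark 1.6.** The inequalities (1.1) permit every shape with $K\le1/\rho$. The algorithm produces every shape with constant $K$ exactly when $(K+1)^2/4\le1/\rho$. These two thresholds agree to first order at $K=1$. We do not determine the best parameter for each individual curve, and we do not claim that the exponent $11/4$ in Theorem 1.1(c) is optimal.

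## 2. Proof of Theorem 1.1(b) and (c)

### 2.1. Preliminaries.

Indices run over $0,\dots,N-1$. Define

$$w_k=\max_{k<u\le N}\frac{q(k)-q(u)}{u-k},$$

and let $k^+$ be the smallest maximizing $u$. Put $I_k=\{k,\dots,k^+-1\}$ and $n_k=k^+-k$. Then $w_k$ is the average of $\Delta$ over $I_k$, and $\Delta_k\le w_k\le K\Delta_k$.

**Lemma 2.1** (Nesting)**.** *If $k<l<k^+$, then $w_l>w_k$ and $l^+\le k^+$. If $k^+<N$, then $w_{k^+}\le w_k$.*

*Proof.* The average of $\Delta$ over $[k,l)$ is less than $w_k$. Its average over $[l,k^+)$ is therefore greater than $w_k$, and $w_l>w_k$. For $u>k^+$, the average over $[k^+,u)$ is at most $w_k$, by maximality of $w_k$. This proves the last claim. It also shows that extending $[l,k^+)$ to $[l,u)$ lowers the average, so $l^+\le k^+$. □

The *children* of $k$ are the terms smaller than $k^+$ of the sequence $c_1=k+1$, $c_2=c_1^+$, and so on. Their intervals partition $I_k\setminus\{k\}$, and $w_{c_1}\ge w_{c_2}\ge\dots>w_k$. For each $k$ the indices $k,\dots,N-1$ thus form a forest with roots $k,k^+,k^{++},\dots$. Each of these roots $a$ satisfies $w_a\le w_k$.

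From now on $\sum_c$ denotes the sum over the children of $k$. We have

$$n_k=1+\sum_cn_c,\qquad n_kw_k=\Delta_k+\sum_cn_cw_c, \tag{2.1}$$

and hence

$$\sum_cn_c(w_c-w_k)=w_k-\Delta_k,\qquad w_c\le w_k+\frac{w_k-\Delta_k}{n_c}. \tag{2.2}$$

### 2.2. Looking for the matrix.

Put $y_k=\sqrt{\Delta_k}$ and $\gamma_k=\sqrt{w_k}$. For $v\in\mathbb R^N$ write $V_k=\sum_{i\in I_k}v_i$. Define $A$ by

$$y_k(Av)_k=\gamma_kV_k-\sum_c\gamma_cV_c=\gamma_kv_k-\sum_c(\gamma_c-\gamma_k)V_c. \tag{2.3}$$

This matrix is upper triangular. Its diagonal entries are $\gamma_k/y_k$, and its other entries are nonpositive. Summing (2.3) over $I_k$ gives

$$\sum_{l\in I_k}y_l(Av)_l=\gamma_kV_k. \tag{2.4}$$

**Lemma 2.2** (The run)**.** *On $\|Ax-y\|^2+q(N)$, the choices $j_k=k$ form a run with curve $q$.*

*Proof.* The first $k$ columns of $A$ span the first $k$ coordinate vectors. Once they have been selected, the residual is $r_k=(0,\dots,0,y_k,\dots,y_{N-1})$, and $\|r_k\|^2=q(k)-q(N)$. By (2.4),

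$$A^Tr_k=\sum_{a=k,\,k^+,\,k^{++},\dots}\gamma_a\mathbf 1_{I_a}.$$

All entries of this vector lie in $[0,\gamma_k]$, and entry $k$ equals $\gamma_k$. The gradient is $-2A^Tr_k$, so $k$ is an admissible choice. □

To bound the condition number we compare $\|v\|^2$ and $\|Av\|^2$ at each vertex of the forest, using the classical positive majorants of the Lorentz form $[\xi,\eta]=\xi_0\eta_0-\sum_{i\ge1}\xi_i\eta_i$.

**Lemma 2.3.** *Let $[a,a]=[b,b]=1$ and $a_0,b_0>0$. Suppose that $2[a,b]\le\Lambda^{1/2}+\Lambda^{-1/2}$ with $\Lambda\ge1$. Put $P_a(\xi)=2[a,\xi]^2-[\xi,\xi]$. Then $0\le\Lambda^{-1}P_a\le P_b\le\Lambda P_a$.*

*Proof.* In dimension one $a=b$. Otherwise a Lorentz transformation makes $a=(1,0,\dots,0)$ and $b=(\cosh t,\sinh t,0,\dots,0)$, where $1\le e^{2t}\le\Lambda$. Then

$$P_b(\xi)=\tfrac12e^{-2t}(\xi_0+\xi_1)^2+\tfrac12e^{2t}(\xi_0-\xi_1)^2+\sum_{i\ge2}\xi_i^2,$$

and $P_a$ is the same expression with $t=0$. □

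**Lemma 2.4** (Bounds in terms of $K$)**.** *Both $\|A\|^2$ and $\|A^{-1}\|^2$ are at most $2K-1$.*

*Proof.* At vertex $k$ define three vectors, each with one coordinate for $k$ and one for every child:

$$a^k=\big(\sqrt{n_k},(\sqrt{n_c})_c\big),\qquad b^k=\frac1{y_k}\big(\gamma_k\sqrt{n_k},(\gamma_c\sqrt{n_c})_c\big),\qquad \xi^k=\Big(\frac{V_k}{\sqrt{n_k}},\Big(\frac{V_c}{\sqrt{n_c}}\Big)_c\Big).$$

By (2.1), $[a^k,a^k]=[b^k,b^k]=1$. Also $[a^k,\xi^k]=v_k$ and $[b^k,\xi^k]=(Av)_k$.

Put $\alpha=\sqrt{2w_k/\Delta_k-1}$, so that $1\le\alpha^2\le2K-1$. By (2.2) we have $\gamma_c\le\alpha y_k$ and

$$\sum_cn_c(\gamma_c-\gamma_k)\ge\frac{w_k-\Delta_k}{\alpha y_k+\gamma_k}=\alpha y_k-\gamma_k .$$

Therefore

$$[a^k,b^k]=\frac{\gamma_k-\sum_cn_c(\gamma_c-\gamma_k)}{y_k}\le\sqrt{2(\alpha^2+1)}-\alpha\le\frac{\alpha+\alpha^{-1}}2 .$$

The last inequality is equivalent to $(\alpha^2-1)^2\ge0$. Lemma 2.3 thus applies with $\Lambda=2K-1$.

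The sum $\Sigma=\sum_k[\xi^k,\xi^k]$ telescopes to the sum of $V_a^2/n_a$ over the roots $a=0,0^+,\dots$. In particular $\Sigma\ge0$. The lemma follows by comparing, term by term,

$$2\|v\|^2=\Sigma+\sum_kP_{a^k}(\xi^k)\qquad\text{and}\qquad 2\|Av\|^2=\Sigma+\sum_kP_{b^k}(\xi^k).\qquad\square$$

**Lemma 2.5** (Bound in terms of $N$)**.** *We have $\|A^{-1}\|^2\le H_N$.*

*Proof.* Let $f=Av$. By (2.4), $V_c^2\le n_c\|f_{|I_c}\|^2$. By (2.3), $\gamma_kv_k=y_kf_k+\sum_c(\gamma_c-\gamma_k)V_c$. Apply the Cauchy–Schwarz inequality with the weights $\Delta_k$ and $n_c(w_c-w_k)$, whose sum is $w_k$. This gives

$$v_k^2\le f_k^2+\sum_c\frac{\gamma_c-\gamma_k}{\gamma_c+\gamma_k}\|f_{|I_c}\|^2\le f_k^2+\sum_c\frac{\|f_{|I_c}\|^2}{4n_c},$$

where the second inequality uses (2.2). The intervals containing a given index have distinct lengths. Summing over $k$, we get

$$\|v\|^2\le\big(1+\tfrac14H_{N-1}\big)\|f\|^2\le H_N\|f\|^2.\qquad\square$$

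Lemmas 2.2, 2.4 and 2.5 prove part (b).

### 2.3. Unit columns.

Rescaling the columns separately could change the greedy choices, so we add a bidiagonal matrix instead. Given numbers $\sigma_k>0$, put $\epsilon_k=\sigma_kv_k$ and $\epsilon_N=0$, and define

$$(Bv)_k=\frac{\epsilon_k-\epsilon_{k+1}}{y_k},\qquad A'=A+B.$$

Then $A'$ is upper triangular and $B^Tr_k=\sigma_k\mathbf e_k$. Lemma 2.2 therefore holds for $A'$, and each choice is now unique.

Let $L=\sqrt{2K}>\|A\|$. Column $i$ of $B$ depends only on $\sigma_i$, so we can choose the $\sigma_i>0$ to give every column of $A'$ norm $L$. Corresponding entries of $A$ and $B$ never have opposite signs, so the columns of $B$ have norm at most $L$. Each row of $B$ has at most two non-zero entries, which gives $\|B\|\le\sqrt2L$ and

$$\|A'\|\le(1+\sqrt2)L. \tag{2.5}$$

The diagonal of $A'$ gives $\gamma_k+\sigma_k\le Ly_k\le L\gamma_k$. The entries of $D=\operatorname{diag}\big(\sigma_k/(\gamma_k+\sigma_k)\big)$ are thus at most $1-1/L$.

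**Lemma 2.6.** *We have $\|(A')^{-1}A\|^2\le L^{3/2}$.*

*Proof.* By (2.4),

$$(A^{-1}Bv)_k=\frac{\epsilon_k-\epsilon_{k^+}}{\gamma_k}-\sum_c\frac{\epsilon_c-\epsilon_{c^+}}{\gamma_c}=\frac{\epsilon_k}{\gamma_k}-\sum_{k<l<N}t_{kl}\,\epsilon_l .$$

If $c_1,\dots,c_m$ are the children of $k$, and $1/\gamma_{c_0}$ is read as $0$, the only coefficients that can be non-zero are

$$t_{kc_j}=\frac1{\gamma_{c_j}}-\frac1{\gamma_{c_{j-1}}},\qquad t_{kk^+}=\frac1{\gamma_k}-\frac1{\gamma_{c_m}}.$$

By Lemma 2.1, $t_{kl}$ is the measure of the set of $s>0$ for which $k<l$ are consecutive elements of $\{i:1/\gamma_i>s\}$. Hence $t_{kl}\ge0$, $\sum_lt_{kl}\le1/\gamma_k$ and $\sum_kt_{kl}\le1/\gamma_l$.

Let $T$ be the strictly upper triangular matrix with entries $T_{kl}=t_{kl}\gamma_l$. Then $A^{-1}A'=(I-TD)(I-D)^{-1}$, so

$$Z:=(A')^{-1}A=(I-D)\sum_{n\ge0}(TD)^n$$

has nonnegative entries. The column sums of $T$ are at most $1$, so $\mathbf 1^T(I-D)\le\mathbf 1^T(I-TD)$ entrywise. Multiplying by $\sum_n(TD)^n$ shows that the column sums of $Z$ are at most $1$.

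For the row sums, first note that $\sum_l(T^n)_{kl}\,\gamma_k/\gamma_l\le1$. Suppose that $(T^n)_{kl}>0$. Then $l$ is reached from $k$ by $n$ moves, each from some $i$ to a child of $i$ or to $i^+$. A move to $i^+$ does not increase the depth in the forest on $\{k,\dots,N-1\}$, because every proper ancestor of $i^+$ is a proper ancestor of $i$. So $l$ has depth $h\le n$.

On the path from $l$ to its root, the successive intervals have lengths at least $1,2,3,\dots$. By (2.2),

$$w_l\le w_k\prod_{j=1}^h\Big(1+\frac1j\Big)\le(n+1)w_k .$$

The row sums of $T^n$ are therefore at most $\sqrt{n+1}$. By Cauchy–Schwarz, those of $Z$ are at most

$$\sum_{n\ge0}(1-1/L)^n\sqrt{n+1}\le L^{3/2}.$$

Finally, $\|Z\|^2$ is at most the product of its largest row sum and its largest column sum. □

### 2.4. Completing the proofs of Theorem 1.1(c) and Corollary 1.2.

The matrix $A'/L$ has unit columns and produces the curve $q$ without ties. By (2.5) and Lemmas 2.4 and 2.6, its Gram matrix has condition number at most

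$$(1+\sqrt2)^2L^{11/2}\le40K^{11/4}.$$

This proves (c).

For the corollary, suppose that $K=K(q)<\infty$. Since $q$ is bounded, the maxima defining $w_k$ are attained and every $k^+$ is finite. Truncating $q$ at a root $N$ of the infinite forest leaves $w_k$ and $k^+$ unchanged for $k<N$. The matrices $A'/L$ of these truncations, all built with the same $K$, are thus the leading blocks of one infinite upper triangular matrix.

By the uniform bounds, this matrix is bounded and bounded below on $\ell_2$. Its range contains all finitely supported vectors, so its columns form a normalized Riesz basis. The proof of Lemma 2.2 applies to $y=(\sqrt{\Delta_k})_{k\ge0}$ and gives the curve $q$.

Conversely, given a normalized Riesz basis, apply Theorem 1.1(a), which is proved below, to the first $N$ selected elements. The resulting bound on $K(q)$ is independent of $N$. □

## 3. The estimates along a run

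### 3.1. One step.

Consider a run with parameter $\rho$, and rescale $\mathcal Q$ so that $\rho_1^+=1$. Fix $u\le N$ and count the steps backwards from $u$. For $1\le s\le u$, let $z_s$ be the absolute value of coordinate $j_{u-s}$ of $x(u)$, and put

$$p_s=q(u-s)-q(u),\qquad\delta_s=\Delta_{u-s},\qquad a_s=\frac1s\sum_{i\le s}z_i,\qquad D_s=\sum_{i\le s}z_i^2\ge sa_s^2 .$$

**Lemma 3.1.** *We have $p_s+\rho D_s\le2sa_s\sqrt{\delta_s}$ and $\rho D_s\le p_s$.*

*Proof.* Let $k=u-s$. Minimizing the upper bound in (1.2) along coordinate $j_k$ gives $\|\nabla\mathcal Q(x(k))\|_\infty\le2\sqrt{\Delta_k}$. This gradient vanishes on $F(k)$, and $\|x(u)-x(k)\|^2\ge D_s$. The lower bound in (1.2) at $x(k)$ now gives the first inequality. The lower bound at $x(u)$ gives the second, since $\nabla\mathcal Q(x(u))$ vanishes on $F(u)\supset F(k)$. □

It follows that

$$p_s\le s\big(2a_s\sqrt{\delta_s}-\rho a_s^2\big)\le s\delta_s/\rho. \tag{3.1}$$

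This proves Theorem 1.1(a).

### 3.2. Many steps.

Inequality (3.1) reads $p_{s-1}\le(1-\rho/s)p_s$. Its proof treats the $z_i$ as if they were equal. Retaining the dispersion of the $z_i$ gives a faster contraction. The telescoping device below comes from Elliott's proof of Hardy's inequality [5, Theorem 326].

**Proposition 3.2.** *Let $0<\tau\le1$ and $\beta=\sqrt{\tau\rho}/(2-\sqrt{\tau\rho})$. For $1\le n\le m\le u$,*

$$p_n\le(1+\tau)\,p_m\prod_{s=n+1}^m\Big(1-\frac\beta s\Big).$$

*Proof.* Put $r=\tau\rho$ and $\lambda=(1+\beta)/2\le1$. Then $\beta^2=r\lambda^2$ and $\lambda-\beta=1-\lambda$. Define

$$\Phi_s=p_s+r\,(D_s-\lambda sa_s^2).$$

By Lemma 3.1, $p_s\le\Phi_s\le(1+\tau)p_s$. For $s\ge2$ we have $z_s=sa_s-(s-1)a_{s-1}$, so

$$z_s^2\ge2\lambda z_sa_s-\lambda^2a_s^2\ge\lambda\big(sa_s^2-(s-1)a_{s-1}^2\big)+\lambda(1-\lambda)a_s^2 .$$

Hence $\Phi_s-\Phi_{s-1}\ge\delta_s+r\lambda(1-\lambda)a_s^2$. On the other hand, Lemma 3.1 gives

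$$\frac\beta s\Phi_s\le2\beta a_s\sqrt{\delta_s}-\beta r\lambda a_s^2\le\delta_s+(\beta^2-\beta r\lambda)a_s^2=\delta_s+r\lambda(1-\lambda)a_s^2 .$$

Thus $\Phi_{s-1}\le(1-\beta/s)\Phi_s$, and the claim follows by iteration. □

### 3.3. Proof of Theorem 1.3.

Take $u=N$. For the given curve, $\delta_1=p_1$ and $\delta_s=p_s/(Ks)$ for $s\ge2$. The ratio $p_s/s$ is nonincreasing in $s$, so $\Delta_k$ is nondecreasing in $k$. The maximum defining $K(q)$ is therefore attained at $u=N$, and it equals $K$.

Put $h=H_N-1\ge H_N/3$. Since $-\ln(1-x)\le2x$ on $[0,\frac12]$, we have $\ln(p_N/p_1)\le2h/K$. Apply Proposition 3.2 with $n=1$, $m=N$ and $\tau=\min\{1,h/K\}$. We obtain

$$\tfrac12\sqrt{\tau\rho}\,h\le\beta h\le\tau+\frac{2h}K\le\frac{3h}K .$$

Consequently $1/\rho\ge\tau K^2/36\ge K\min\{K,H_N\}/108$. □

## 4. Proof of Theorem 1.5

### 4.1. A reverse Hölder inequality.

The use of the rising sun lemma below is standard for one-sided weights; compare [8].

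**Lemma 4.1.** *Let $\phi\in\mathcal W_K$ be of class $C^1$, with $\Delta=-\phi'>0$. Put $y=\sqrt\Delta$ and $R=(K+1)/2$. Then*

$$\int_t^uy^2\le R\,y(t)\int_t^uy\qquad\text{for all }t<u. \tag{4.1}$$

*Proof.* For $x\in[t,u)$ let $M(x)$ be the supremum of the averages of $\Delta$ over the intervals $[x,x']$ with $x<x'\le u$. Then $\Delta\le M\le K\Delta$. Put $w=K\Delta(t)$.

Let $\lambda\ge w$. By the rising sun lemma, $\Delta$ has average $\lambda$ on each component of $\{M>\lambda\}$. This includes a component starting at $t$, because $M(t)\le\lambda$. So

$$\int_{\{M>\lambda\}}(\Delta-\lambda)=0 .$$

Multiply by $\frac12\lambda^{-3/2}$ and integrate over $\lambda>w$. With $U=\{M>w\}$, and using $\int_U\Delta=w|U|$, we obtain

$$\frac2{\sqrt w}\int_U\Delta=\int_U\Big(\frac\Delta{\sqrt M}+\sqrt M\Big)\le\frac{K+1}{\sqrt K}\int_Uy .$$

Since $\sqrt w=\sqrt K\,y(t)$, this says $\int_Uy^2\le Ry(t)\int_Uy$. Outside $U$ we have $y\le\sqrt w\le Ry(t)$. Adding the two parts gives (4.1). □

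### 4.2. A convex function with a given shape.

We use the interpolation theorem of Taylor, Hendrickx and Glineur [13]. Let finitely many triples $(X_t,\zeta_t,h_t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ satisfy

$$h_u-h_t-\zeta_t\cdot(X_u-X_t)\ge\frac1{2\Gamma}\|\zeta_u-\zeta_t\|^2\qquad\text{for all }t,u. \tag{4.2}$$

Then there is a convex function $h$ on $\mathbb R^m$ with $\Gamma$-Lipschitz gradient such that $h(X_t)=h_t$ and $\nabla h(X_t)=\zeta_t$ for all $t$.

**Proposition 4.2** (Realizing a shape)**.** *Let $\phi$ be a $C^1$ shape for which $y=\sqrt{-\phi'}$ is positive, Lipschitz, and satisfies (4.1) with some $R\ge1$. Then $\phi\in\mathcal C_\rho$ for every $0<\rho<R^{-2}$.*

*Proof.* The coordinates will be divided into $m$ blocks, which the algorithm fills in order. While one block is being filled, the coefficients in the preceding block grow by a factor close to $R$.

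*Step 1: the path of the block averages.* Stretch time to $[0,m]$, and keep the name $y$ for $t\mapsto y(t/m)$. Inequality (4.1) is preserved, and $y'=O(1/m)$. All implied constants in Steps 1 and 2 depend only on $\phi$ and $R$.

For $b=0,\dots,m-1$ put $\theta_b(t)=\min\{1,\max\{0,t-b\}\}$ and

$$Y_b(t)=y(\min\{t,b+1\})\,\theta_b(t),\qquad G_b(t)=y(t)\big(1-\theta_b(t)\big),\qquad X_b=Y_b+(R-1)Y_{b+1},$$

where $Y_m=0$. Writing $\theta=t-\lfloor t\rfloor$, define

$$E(t)=\int_t^my^2-y(t)^2\,\theta(1-\theta).$$

These functions are Lipschitz. At almost every $t$, the only non-zero coordinate of $Y'(t)$ is the one with index $\lfloor t\rfloor$, and it equals $y(t)+\theta y'(t)=y(t)+O(1/m)$. Since $G_bY_{b+1}'=0$, differentiation gives $E'=-2G\cdot Y'=-2G\cdot X'$.

*Step 2: convexity along the path.* For $t,u\in[0,m]$, in either order, write $\delta Y=Y(u)-Y(t)$, and similarly $\delta X$ and $\delta G$. We claim that

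$$\mathcal B(t,u):=E(u)-E(t)+2G(t)\cdot\delta X\ \ge\ \big(1-O(1/m)\big)\|\delta Y\|^2. \tag{4.3}$$

Put $\omega=|u-t|\min\{1,|u-t|\}$. The interval between $t$ and $u$ meets at most $|u-t|+2$ of the intervals $(b,b+1)$. For large $m$, Cauchy–Schwarz therefore gives $\|\delta Y\|^2\ge c\,\omega$ with $c>0$ independent of $m$. It suffices to bound

$$\mathcal B(t,u)-\|\delta Y\|^2=2\int_t^u\big((G+Y)(t)-(G+Y)(s)\big)\cdot Y'(s)\,ds+2(R-1)\sum_bG_b(t)\,\delta Y_{b+1}$$

from below by $-O(\omega/m)$. Note that $(G+Y)_b(t)=y(\min\{t,b+1\})$.

If $u<t$, the last sum vanishes. The integrand is $O(\min\{1,t-u\}/m)$, as required.

If $u>t$, the whole expression equals

$$2\int_t^u\big(y(t)-y(s)+(R-1)G_{\lfloor s\rfloor-1}(t)\big)\,Y'_{\lfloor s\rfloor}(s)\,ds,$$

where $G_{-1}=0$. On the range $s\le t+2$ we discard the nonnegative term containing $G$. What remains there is $O(\omega/m)$. On the range $s>t+2$ we have $G_{\lfloor s\rfloor-1}(t)=y(t)=y(t+2)+O(1/m)$. If this range is nonempty, it contributes

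$$2\int_{t+2}^u\big(Ry(t+2)-y(s)\big)\,y(s)\,ds+O(\omega/m).$$

The integral is nonnegative by (4.1). This proves (4.3).

*Step 3: interpolation.* Choose $\rho<\rho'<R^{-2}$. Since $\|\delta X\|\le R\|\delta Y\|$, we can fix $m$ and $\eta>0$ such that

$$\mathcal B(t,u)-\rho'\|\delta X\|^2\ge\eta\|\delta Y\|^2\qquad\text{for all }t,u.$$

Put

$$X_t=X(t),\qquad h_t=E(t)-\rho'\|X(t)\|^2,\qquad\zeta_t=-2G(t)-2\rho'X(t).$$

The left side of (4.2) is then $\mathcal B(t,u)-\rho'\|\delta X\|^2$. With $m$ fixed, $\|\zeta_u-\zeta_t\|\le C|u-t|\le C'\|\delta Y\|$. So (4.2) holds with a single finite $\Gamma$ for all $t,u\in[0,m]$.

For any positive integer $n$, interpolate the data at the times $t=k/n$, $0\le k\le mn$, and add $\rho'\|X\|^2$ to the resulting function $h$. This gives a function $\widehat{\mathcal Q}$ on $\mathbb R^m$ with

$$\widehat{\mathcal Q}(X(t))=E(t),\qquad\nabla\widehat{\mathcal Q}(X(t))=-2G(t)$$

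at these times. The constant $\Gamma$ does not depend on $n$.

*Step 4: the run.* Divide the $N=mn$ coordinates into consecutive blocks $J_0,\dots,J_{m-1}$ of size $n$. Let $\bar x_b$ be the average of $x$ on $J_b$, and define

$$\mathcal Q(x)=n\widehat{\mathcal Q}(\bar x)+\sum_b\sum_{i\in J_b}(x_i-\bar x_b)^2 .$$

Since $\|x\|^2=n\|\bar x\|^2+\sum_b\sum_{i\in J_b}(x_i-\bar x_b)^2$, we have $\rho_N^-\ge\rho'$ and $\rho_1^+\le1+\Gamma/(2n)$. The parameter is therefore at least $\rho$ for all large $n$.

For $t=k/n$ define $x(k)$ as follows. On a completed block $J_b$, that is, one with $b+1\le t$, all its coordinates equal $X_b(t)$. Its other coordinates with $i<k$ equal $y(t)$, and those with $i\ge k$ are zero. The vector of block averages is $X(t)$. For $i\in J_b$,

$$\nabla_i\mathcal Q(x(k))=-2G_b(t)+2\big(x(k)_i-X_b(t)\big)=\begin{cases}0,&i<k,\\-2y(t),&i\ge k.\end{cases}$$

So $x(k)$ is the minimizer on the first $k$ coordinates, and $j_k=k$ is an admissible choice. The values of this run are

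$$q(k)=nE(t)+n\,y(t)^2\theta(1-\theta)=n\int_t^my^2=N\phi(k/N).$$

Letting $n\to\infty$ proves the proposition. □

### 4.3. Completing the proof of Theorem 1.5.

*The first inclusion.* Let $K=2/\sqrt\rho-1>1$ and $\phi\in\mathcal W_K$. Extend $\phi$ by zero to the right of $1$. The monotonicity condition defining $\mathcal W_K$ then holds for all $u>0$, because $(1-t)/(u-t)$ is nonincreasing in $t\in[0,1]$ when $u>1$. This condition is preserved by averaging the translates $\phi(\cdot+s)$, $s\ge0$.

Average them against a smooth probability density supported in $[0,\eta]$, add $\eta(1-t)$, and divide by the value at $0$. We obtain smooth shapes $\phi_\eta$ with negative derivative, and $\phi_\eta\to\phi$ uniformly as $\eta\to0$. Each $\phi_\eta$ belongs to $\mathcal W_{K'}$ for some $K'<K$, because $(K\Delta+\eta)/(\Delta+\eta)$ is bounded away from $K$ when $\Delta$ is bounded.

Since $(K'+1)/2<1/\sqrt\rho$, Lemma 4.1 and Proposition 4.2 give $\phi_\eta\in\mathcal C_\rho$. As $\mathcal C_\rho$ is closed, it contains $\phi$.

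*The second inclusion.* Iterating (3.1) gives $p_n\le p_m\big(\frac{n+1}{m+1}\big)^\rho$ for every $u$ and all $1\le n\le m\le u$. As $N\to\infty$ this becomes the condition defining $\mathcal W_{1/\rho}$.

*Optimality of the first constant.* By Proposition 3.2 with $\tau=1$ and $m=u=N$, every $\phi\in\mathcal C_\rho$ satisfies

$$\phi(t)\le2(1-t)^\beta,\qquad 1/\beta=2/\sqrt\rho-1 .$$

The concave shape $(1-t)^{1/K}$ belongs to $\mathcal W_K$. If $K>1/\beta$, it violates this bound near $t=1$.

*Optimality of the second constant.* Let $1<R<1/\sqrt\rho$. Let $y$ equal $1$ on $[0,\frac12]$, equal $R$ on $[\frac12+\varepsilon,1]$, and be affine in between. Inequality (4.1) holds because $1\le y\le R$. By Proposition 4.2, the shape proportional to $\int_t^1y^2$ belongs to $\mathcal C_\rho$.

Taking $t=\frac12$ and $u=1$ shows that this shape can belong to $\mathcal W_K$ only if $K\ge(1-2\varepsilon)R^2$. The right side can be made arbitrarily close to $1/\rho$. □
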